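\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Limit Law for the Oscillations of Stochastic Proximal Subgradient Descent on Convex Definable Problems}
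\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Results of Schechtman suggest that the stochastic proximal subgradient descent oscillates around a center that moves ever more slowly along the critical set. We determine the size, the law and the dynamics of these oscillations on convex definable problems, without any growth, strict complementarity or uniqueness assumption on the minimizers. The space splits into finitely many blocks, each with its own length scale, and the rescaled last iterate converges in law. On its own time scale, each block is a Markov process driven by a maximal monotone operator, which is obtained by averaging out the faster blocks. When the minimizers form a continuum, the slowest block is the center, and it follows a reflected diffusion on the set of minimizers. The proximal term and the compact constraint set are arbitrary. The term treated by subgradient steps has to be differentiable only if the objective has a direction of two-sided linear growth.
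\end{abstract}

\section{Introduction}

Given a closed convex set $\cX\subset\R^d$ and locally Lipschitz functions $f,g$, the stochastic proximal subgradient descent (SPGD) minimizes $f+g$ over $\cX$ through the iteration
\begin{equation}\label{eq:spgd}
x_{n+1}\in\argmin_{x\in\cX}\Big\{g(x)+\frac1{2\gamma_n}\big|x-(x_n-\gamma_nv_n+\gamma_n\eta_{n+1})\big|^2\Big\},\qquad v_n\in\partial f(x_n).
\end{equation}
Here $\gamma_n$ is the stepsize and $\eta_{n+1}$ the noise. A comparison with a differential inclusion \cite{BHS,DDKL} shows, under mild conditions, that the accumulation points of $(x_n)$ are critical.

The behavior close to the critical set was examined by Bolte, Pauwels and R\'ios-Zertuche \cite{BPR} for the deterministic subgradient method, and by Schechtman \cite{Sch} for Eq.~\eqref{eq:spgd}; see also \cite{BR}. Schechtman proves that the time needed to pass between two accumulation points diverges, and that the drift vanishes on average. He interprets this as a fast oscillation around a slowly moving center. These results are qualitative, and three questions remain. How large are the oscillations? Do they have a limit law? Which equation does the center obey? The later convergence theorems for deterministic subgradient sequences with steps of order $1/n$ \cite{LS,CS} concern a different issue.

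Answers are known when the shape of the objective near its minimizers is prescribed. At a nondegenerate smooth minimum, the fluctuations are Gaussian and of order $\sqrt\gamma$ \cite{Fab,Pfl}. Constraints may turn the limiting Ornstein--Uhlenbeck process into a reflected one \cite[Ch.~10]{KY}. Davis, Drusvyatskiy and Jiang \cite{DDJ} prove asymptotic normality of averaged iterates at a nondegenerate solution lying on an active manifold. Other scalings at flat minima were observed in \cite{CMM}, and Zhang, Mao and Mukherjee \cite{ZMM} prove a limit theorem at the scale $\gamma^{1/m}$ for a smooth minimum that is flat of order $m$. (They allow Markovian noise, which we do not.) The slow motion along a nondegenerate manifold of minimizers of a smooth function is described by Katzenberger \cite{Kat} and by Li, Wang and Arora \cite{LWA}. For the Langevin diffusion, which is reversible, degenerate limits are studied in \cite{ASZ} for convex potentials and in \cite{Lar} for analytic ones.

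A convex semialgebraic problem need not have any of these shapes. Take $f=0$ and
\begin{equation}\label{eq:example}
g(s,t,u)=\max(|s|,\,t^4/u^3)\quad\text{on}\quad \cX=[-1,1]^2\times[1,2].
\end{equation}
The three coordinates fluctuate at the scales $\gamma$, $\gamma^{1/4}$ and $1$, and they relax in $1$, $\gamma^{-3/2}$ and $\gamma^{-2}$ iterations. They are coupled. The first is not diffusive at all, and the last meets the boundary of the set of minimizers.

We show that such a hierarchy exists for every convex definable problem, and we answer the three questions under the single restriction on $f$ mentioned in the abstract. First, the last iterate, rescaled according to the sublevel sets of the objective, converges in law (Th.~\ref{th:law}). Second, we identify the dynamics at every scale (Th.~\ref{th:dyn}), including the motion of the center (Th.~\ref{th:center}). Third, we give a condition under which the limit is a Gibbs measure (Th.~\ref{th:gibbs}). To our knowledge, no limit theorem for Eq.~\eqref{eq:spgd} was available without a prescribed local shape.

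The main point of the proof is that \emph{averaging out a fast block preserves monotonicity}. This allows an induction on the scales that needs neither reversibility nor any regularity of the averaged coefficients. Several ingredients are classical. The normalization of sublevel sets by John ellipsoids comes from the theory of the Monge--Amp\`ere equation \cite{Caf}, and the freezing of slow variables from Khasminskii \cite{Kha}. Limits are identified by testing against points of a monotone graph, in the manner of Minty and B\'enilan (see \cite{Bre}), and the limit equations are those of C\'epa \cite{Cep}.

\medskip
\noindent\textbf{Paper organisation.} Section~\ref{sec:prelim} gathers the facts we need on definable functions, epi-convergence and monotone operators. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

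\subsection{Notations}
The Euclidean norm is $|\cdot|$, and $\cl$, $\inte$, $\dom$ stand for closure, interior and domain. The set of accumulation points of $(x_n)$ is $\acc\{x_n\}$. Convergence in law is written $\Rightarrow$, and distances between laws are taken in the bounded Lipschitz metric. For a convex function $H$ and $\delta\ge0$, we write $a\in\partial_\delta H(z)$ if $H(z)<\infty$ and $H(z')\ge H(z)+\ip{a}{z'-z}-\delta$ for all $z'$. The positive constants $c,C$ may differ at each occurrence.

\subsection{Definable and convex functions}
Definable means definable in an o-minimal structure on the real field \cite{vdD}. This includes semialgebraic functions, and the functions built from them with $\exp$ and $\log$. We use two facts only. Definable families admit definable selections. A definable function of $\gamma>0$ is monotone near $0$, so it has a limit in $[-\infty,+\infty]$.

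Let $H_k\ge0$ be closed convex functions that epi-converge to $H$. Suppose that $H$ has bounded sublevel sets and that $\Omega=\inte\dom H$ is nonempty. Then \cite[Ch.~7]{RW} $H_k\to H$ uniformly on compact subsets of $\Omega$ and, for $k$ large,
\begin{equation}\label{eq:coercive}
H_k(z)\ge c|z|-C\quad\text{for all } z .
\end{equation}
If $z_k\to z$, then $\liminf H_k(z_k)\ge H(z)$. If in addition $a_k\in\partial_{\delta_k}H_k(z_k)$, $a_k\to a$ and $\delta_k\to0$, then $a\in\partial H(z)$.

\subsection{Monotone operators}
A set-valued map $A$ is monotone if $\ip{b-b'}{x-x'}\ge0$ whenever $b\in A(x)$ and $b'\in A(x')$. If $A$ is maximal monotone, then $\inte\dom A=\inte\cl\dom A$. On this set $A$ is locally bounded and almost everywhere single-valued \cite[Ch.~12]{RW}.

\begin{lemma}\label{lm:ext}
Let $O$ be a nonempty open convex set, and let $B$ be a single-valued monotone map defined on a dense subset $D$ of $O$. The pairs $(x,b)$ such that $x\in\cl O$ and $\ip{b-B(\xi)}{x-\xi}\ge0$ for all $\xi\in D$ form the graph of a maximal monotone operator $\bar B$, and $O\subset\dom\bar B\subset\cl O$.
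\end{lemma}
\begin{proof}
The map $B$ has a maximal monotone extension with domain in $\cl O$ \cite[Ch.~II]{Bre}. This extension is contained in $\bar B$, and it is nonempty and locally bounded on $O$. It thus suffices to show that $\bar B$ is monotone. Let $b\in\bar B(x)$ and $b'\in\bar B(x')$. Fix $\xi\in D$, and put $m=(x+x')/2$ and $\xi_t=(1-t)m+t\xi\in O$ for $0<t<1$. Let $\beta$ be a limit of values of $B$ at points tending to $\xi_t$. Then
\[
\ip{b}{x-\xi_t}+\ip{b'}{x'-\xi_t}\ge2\ip{\beta}{m-\xi_t}=\tfrac{2t}{1-t}\ip{\beta}{\xi_t-\xi}\ge\tfrac{2t}{1-t}\ip{B(\xi)}{\xi_t-\xi}.
\]
Letting $t\to0$ gives $\ip{b-b'}{x-x'}\ge0$.
\end{proof}

Let $A$ be maximal monotone, let $X$ be a continuous path in $\cl\dom A$, and let $K$ be a continuous path of locally bounded variation. We write $dK\in A(X)\,dt$ when two conditions hold. The density of the absolutely continuous part of $dK$ lies in $A(X_t)$ for almost every $t$. The direction of the singular part lies, almost everywhere for that part, in the normal cone to $\cl\dom A$ at $X_t$. Any two such pairs satisfy
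\begin{equation}\label{eq:mono}
\ip{X_t-\tilde X_t}{dK_t-d\tilde K_t}\ge0 .
\end{equation}

\begin{theorem}[\cite{Cep}]\label{th:cepa}
Let $A$ be maximal monotone, with $\inte\dom A\ne\emptyset$. For every $z\in\cl\dom A$ and every continuous path $W$ with $W_0=0$, there is a unique pair $(Z,K)$ such that $K_0=0$, $Z=z+W-K$ and $dK\in A(Z)\,dt$. The map $(z,W)\mapsto Z$ is continuous for the locally uniform convergence.
\end{theorem}

We abbreviate this equation as $dZ\in-A(Z)\,dt+dW$. It includes a normal reflection at the boundary of the domain.

\section{Main results}\label{sec:main}

Set $F=f+g-\min_\cX(f+g)$ on $\cX$ and $F=+\infty$ elsewhere. Let $\cZ=\{F=0\}$ and fix $x^*\in\cZ$. We call $u\neq0$ a \emph{sharp direction} if $F(x)\ge|\ip{u}{x-x^*}|$ for all $x$.

\begin{assumption}\label{hyp:problem}\leavevmode
\begin{enumerate}[i)]
\item The set $\cX$ is compact and convex with nonempty interior, and $f,g:\R^d\to\R$ are convex.
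\item The function $F$ is definable.
\item Either $f$ is differentiable, or $F$ has no sharp direction.
\end{enumerate}
\end{assumption}

Under i), $\cZ$ is the critical set considered in \cite{Sch}. Our first statement defines the scales of the problem.

\begin{proposition}\label{pr:scales}
Under Assumption~\ref{hyp:problem}, there exist an orthogonal decomposition $\R^d=E_1\oplus\dots\oplus E_p$, orthogonal matrices $O_\gamma$ and scales $\ell_1(\gamma),\dots,\ell_p(\gamma)>0$ with the following properties as $\gamma\to0$. We denote by $z^i$ the component of $z$ in $E_i$, and put $L_\gamma z=O_\gamma\sum_i\ell_i(\gamma)z^i$.
\begin{enumerate}[i)]
\item $O_\gamma\to I$ and $\ell_i/\ell_{i+1}\to0$.
\item The functions $H_\gamma(z)=F(x^*+L_\gamma z)/\gamma$ epi-converge to a closed convex function $H$, which has bounded sublevel sets and whose domain has a nonempty interior $\Omega$.
\item If $F$ has a sharp direction, then $\ell_1=\gamma$. Otherwise $\gamma/\ell_1\to0$.
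\item If $\cZ$ is not a point, then $\ell_p=1$ and the projection of $\dom H$ on $E_p$ is $\cZ-x^*$.
\end{enumerate}
\end{proposition}

We put $\eps_i=\gamma/\ell_i$. Block $i$ will relax in about $\eps_i^{-2}$ iterations, so the first block is the fastest. Level $1$ is called \emph{discrete} if $\ell_1=\gamma$. Every other level is called \emph{diffusive}. The notations $E_{>i}$, $z^{>i}$, $z^{\le i}$ have their obvious meaning. We let $\Omega_i$ be the projection of $\Omega$ on $E_{>i}$. It is open and convex, with $\Omega_0=\Omega$ and $\Omega_p=\{0\}$.

\begin{assumption}\label{hyp:noise}\leavevmode
\begin{enumerate}[i)]
\item We have $x_0\in\cX$, and $(x_n,v_n,\eta_n)$ is adapted to a filtration $(\cF_n)$. Moreover, $\E[\eta_{n+1}|\cF_n]=0$ and $\E[e^{\lambda_0|\eta_{n+1}|}|\cF_n]\le C$ for some constants $\lambda_0,C>0$.
\item Almost surely, the law of $\eta_{n+1}$ given $\cF_n$ converges weakly to a fixed law $\nu$, whose covariance $\Sigma$ is positive definite.
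\item If level $1$ is discrete, the support of $\nu$ is a neighborhood of $0$.
\end{enumerate}
\end{assumption}

Let $r(\gamma)=\max\{|x-x^*|:F(x)\le\gamma\}$, which is of the order of $\ell_p(\gamma)$. Put $\kappa(\gamma)=\min(\gamma,\gamma^2/r(\gamma)^2)$.

\begin{assumption}\label{hyp:steps}
The stepsizes are deterministic and positive, $\gamma_n\to0$, and $|\gamma_{n+1}/\gamma_n-1|=o(\kappa(\gamma_n))$.
\end{assumption}

This says that the stepsize is almost constant while the slowest block relaxes. For $\gamma_n=cn^{-\alpha}$ it holds for every problem if $0<\alpha<1/2$. If $r(\gamma)=O(\gamma^\beta)$ with $\beta\le1/2$, it holds for $0<\alpha<1/(2-2\beta)$. Under quadratic growth at a unique minimizer, it therefore holds for all $\alpha\in(0,1)$.

We now describe the limit. Suppose that $A_{i-1}$ is a maximal monotone operator on $E_{\ge i}$ such that
\begin{equation}\label{eq:dom}
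\Omega_{i-1}\subset\dom A_{i-1}\subset\cl\Omega_{i-1}.
\end{equation}
For $y\in\Omega_i$, the slice $A_{i-1}^y(u)=\{b^i:b\in A_{i-1}(u,y)\}$ is maximal monotone on $E_i$ \cite[Th.~12.43]{RW}. The closure of its domain is $C_y=\{u:(u,y)\in\cl\Omega_{i-1}\}$, and $u\in\inte C_y$ if and only if $(u,y)\in\Omega_{i-1}$. At a diffusive level, the \emph{level-$i$ process at $y$} is the solution of
\begin{equation}\label{eq:sde}
dZ\in-A_{i-1}^y(Z)\,dt+dW,
\end{equation}
where $W$ is the projection on $E_i$ of a Brownian motion with covariance $\Sigma$. At a discrete level it is the chain
\begin{equation}\label{eq:chain}
Z_t=\prox_{H(\cdot,y)}(Z_{t-1}+W_t-W_{t-1}),\qquad t=1,2,\dots,
\end{equation}
where $\prox$ is the proximal map with unit step, and $W$ is the projection on $E_1$ of a random walk with step law $\nu$.

\begin{theorem}[Limit law]\label{th:law}
Let Assumptions~\ref{hyp:problem}--\ref{hyp:steps} hold. There are maximal monotone operators $A_0=\partial H,A_1,\dots,A_{p-1}$ satisfying Eq.~\eqref{eq:dom} for which the following holds. For every $i$ and $y\in\Omega_i$, the level-$i$ process at $y$ has a unique invariant law $\mu_i^y$, which has a density if the level is diffusive, and
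\begin{equation}\label{eq:law}
L_{\gamma_n}^{-1}(x_n-x^*)\ \Longrightarrow\ \pi(dz):=\mu_1^{z^{>1}}(dz^1)\,\mu_2^{z^{>2}}(dz^2)\cdots\mu_p(dz^p).
\end{equation}
The operators depend only on $H$, on $\nu$, on the spaces $E_i$ and on whether level $1$ is discrete.

If instead the noise is i.i.d.\ and $x^{(\gamma)}$ has a stationary law of Eq.~\eqref{eq:spgd} with constant step $\gamma$, then $L_\gamma^{-1}(x^{(\gamma)}-x^*)\Rightarrow\pi$ as $\gamma\to0$.
\end{theorem}

The operators are built one after the other in Section~\ref{sec:next}. The vector $A_i(y)$ is the long-run average, along the level-$i$ process at $y$, of the component of $A_{i-1}$ in $E_{>i}$, reflection included.

\begin{theorem}[Dynamics at each scale]\label{th:dyn}
Let Assumptions~\ref{hyp:problem}--\ref{hyp:steps} hold and fix $i$. Put $z_n(t)=L_{\gamma_n}^{-1}(x_{n+\lfloor t/\eps_i(\gamma_n)^2\rfloor}-x^*)$. Then
\[
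\big(z_n^i(t),z_n^{>i}(t)\big)_{t\ge0}\ \Longrightarrow\ (Z_t,Y)_{t\ge0}
\]
for the locally uniform convergence, time being integer at a discrete level. The variable $Y$ has the law of $z^{>i}$ under $\pi$. Given $Y$, the process $Z$ is the stationary level-$i$ process at $Y$.
\end{theorem}

Each block thus plays the role of a frozen center for the faster ones. The slowest block gives the motion along the critical set.

\begin{theorem}[Motion of the center]\label{th:center}
Let Assumptions~\ref{hyp:problem}--\ref{hyp:steps} hold, and suppose that $\cZ$ is not a point. Let $P$ be the orthogonal projection on its affine hull. Then $(Px_{n+\lfloor t/\gamma_n^2\rfloor}-x^*)_{t\ge0}$ converges in law to the stationary solution of
\[
dZ\in-A_{p-1}(Z)\,dt+dW\quad\text{in }\cZ-x^*.
\]
The sequence $(x_n)$ converges in law to a measure with support $\cZ$, which has a density on the affine hull of $\cZ$. Almost surely, $\cZ\subset\acc\{x_n\}$.
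\end{theorem}

For $\gamma_n=cn^{-\alpha}$ with $0<\alpha<1/2$, this and \cite[Prop.~5]{Sch} give $\acc\{x_n\}=\cZ$. In the clock $\sum\gamma_n$ of \cite[Th.~6]{Sch}, the center moves on the time scale $1/\gamma_n$.

\begin{theorem}[Gibbs case]\label{th:gibbs}
In Th.~\ref{th:law}, suppose that $F$ has no sharp direction and that $\Sigma=\sigma^2I$. Then $\pi(dz)$ is proportional to $e^{-2H(z)/\sigma^2}dz$.
\end{theorem}

Sharp directions do change the answer. If $F(x)=x$ on $[0,1]$, Eq.~\eqref{eq:chain} is the Lindley recursion $Z_t=(Z_{t-1}+W_t-W_{t-1}-1)_+$, whose invariant law has an atom at $0$.

We close with two comments on the assumptions. With constant steps, definability is used only in Prop.~\ref{pr:scales}, and it cannot simply be dropped. On the line, let $F'$ be continuous and odd, and let it alternate between multiples of $x$ and of $x^3$ over longer and longer ranges of scales. The rescaled laws then approach both a Gaussian and a quartic Gibbs measure. Next, our method does not reach nonconvex objectives, nor the case excluded by Assumption~\ref{hyp:problem}-iii). Explicit steps across a sharp kink violate monotonicity at leading order. Such a kink is allowed when it belongs to $g$ or to $\cX$, as in Eq.~\eqref{eq:example}.

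\section{Proofs}\label{sec:proofs}

\subsection{Proof of Prop.~\ref{pr:scales}}
For small $\gamma$, the convex set $S_\gamma=\{F\le\gamma\}$ contains $x^*+c\gamma(\cX-x^*)$. The semi-axes of its John ellipsoid therefore have lengths between $c\gamma$ and $C$. This ellipsoid is unique, so these lengths and an orthonormal frame of axes can be taken definable in $\gamma$. The frame converges, and all ratios between the lengths, $\gamma$ and $1$ have limits in $[0,+\infty]$.

Group together the axes whose lengths are of the same order. Let $\ell_i$ be one of the lengths of the $i$-th group, replaced by $\gamma$ or by $1$ if it is of that order. Let $E_i$ be spanned by the limits of the axes of this group, and let $O_\gamma$ map the limit frame to the frame at $\gamma$. This gives i).

By John's theorem, $\{H_\gamma\le1\}$ contains a ball of radius $c$ and has diameter at most $C$. As $H_\gamma(0)=0$, convexity gives $H_\gamma(z)\ge|z|/C-1$. The distance from a given point to the epigraph of $H_\gamma$ is bounded and definable in $\gamma$, so it converges. Hence $H_\gamma$ epi-converges, and the preceding bounds pass to the limit. This gives ii).

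A sharp direction confines $S_\gamma$ to a slab of width $O(\gamma)$, which forces $\ell_1=\gamma$. Conversely, if $\ell_1=\gamma$, there are unit vectors $u_\gamma\to u$ such that $|\ip{u_\gamma}{x-x^*}|\le C\gamma$ on $S_\gamma$. If $t>F(x)$, then $x^*+(\gamma/t)(x-x^*)\in S_\gamma$ for small $\gamma$, so that $|\ip{u}{x-x^*}|\le Ct$. Thus $u/C$ is sharp, and iii) follows.

If $\cZ$ is not a point, then clearly $\ell_p=1$, and $L_\gamma z_\gamma\to z^p$ whenever $z_\gamma\to z$. Any $z\in\dom H$ is a limit of points $z_\gamma$ with $H_\gamma(z_\gamma)$ bounded, so $x^*+z^p\in\cZ$. For $x\in\cZ$, the points $L_\gamma^{-1}(x-x^*)$ are bounded, and each of their limit points satisfies $H(z)=0$ and $z^p=x-x^*$. This gives iv).\qed

\subsection{Rescaled runs}

Until Section~\ref{sec:end} we work in rescaled variables. We fix the spaces $E_i$, a function $H\geq0$ as in Prop.~\ref{pr:scales}-ii), the law $\nu$ and the type of level $1$. The induction requires recursions in which the slowest blocks are frozen.

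\begin{definition}\label{def:run}
A \emph{run of depth} $q\in\{0,\dots,p\}$ is a family, indexed by $k\to\infty$, of adapted sequences such that $z_0$ is deterministic and, for $n\ge1$,
\begin{equation}\label{eq:run}
z_n^j=z_{n-1}^j+h_n\eps_j\eta_n^j-h_n\eps_j^2a_n^j\ \ (j\le q),\qquad z_n^{>q}=z_0^{>q},\qquad a_n\in\partial_{\delta_n}H_k(z_n).
\end{equation}
All quantities depend on $k$. We require the following, for some constants $\lambda_0,C$ and some $o_k\to0$.
\begin{enumerate}[i)]
\item The closed convex functions $H_k\ge0$ epi-converge to $H$. The numbers $\eps_j>0$ satisfy $\eps_{j+1}/\eps_j\to0$, with $\eps_1=1$ if level $1$ is discrete and $\eps_1\to0$ otherwise. The $h_n$ are deterministic and $|h_n-1|\le o_k$.
\item Given $\cF_{n-1}$, the variable $\eta_n$ is centered, its law is within $o_k$ of $\nu$, and the mean of $e^{\lambda_0|\eta_n|}$ is at most $C$.
\item $0\le\delta_n\le C(1+|\eta_n|^2)$ and, for $m\ge0$ and $N\ge\eps_1^{-2}$,
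\[
\E\Big[\sum_{n=m+1}^{m+N}\delta_n\,\Big|\,\cF_m\Big]\le o_k\,\E\Big[\sum_{n=m+1}^{m+N}(1+|a_n|)\,\Big|\,\cF_m\Big].
\]
\end{enumerate}
The run is \emph{exact} if $\delta_n=0$ for all $n$.
\end{definition}

All estimates are meant for $k$ large. Given data satisfying i) and ii), an exact run of depth $q$ exists whenever $z_0^{>q}$ converges to a point of $\Omega_q$. Indeed, Eq.~\eqref{eq:run} is then a weighted proximal step for $H_k(\cdot,z_0^{>q})$. The subgradient of this slice that it produces extends to a subgradient of $H_k$, because the slice meets $\inte\dom H_k$ \cite[Th.~23.9]{Roc}. We take the extension of least norm.

If a run is shifted by deterministic times $m_k$ and conditioned on $\cF_{m_k}$, the result is a run with the same constants. By the Skorokhod representation theorem, the statements below therefore extend to random initial points that converge in law. We refer to this as \emph{conditioning}.

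At level $i$ we measure the blocks $j\le i$ with the seminorm
\[
\|z\|_i^2=\sum_{j\le i}(\eps_i/\eps_j)^2|z^j|^2\le|z|^2 .
\]

\begin{lemma}\label{lm:relax}
Consider a run of depth $q\ge i\ge1$. Let $w\in E_{\le i}$, and let $U\subset E_{>i}$ be a compact set with $\{w\}\times U\subset\Omega$. Put $\theta=\inf\{n:z_n^{>i}\notin U\}$. There are $\lambda,c,C>0$ such that, for all $n$,
\[
\E\big[e^{\lambda\|z_n\|_i}\mathbf 1_{n<\theta}\big]\le C\big(1+e^{\lambda\|z_0\|_i-cn\eps_i^2}\big).
\]
\end{lemma}
\begin{proof}
Put $\zeta_n=\sum_{j\le i}(\eps_i/\eps_j)(z_n^j-w^j)$ and $\bar\zeta_n=\zeta_{n-1}+h_n\eps_i\eta_n^{\le i}$. On $\{n<\theta\}$, the subgradient inequality and Eq.~\eqref{eq:coercive} give
\begin{equation}\label{eq:inward}
\ip{\bar\zeta_n-\zeta_n}{\zeta_n}=h_n\eps_i^2\ip{a_n}{z_n-(w,z_n^{>i})}\ge\eps_i^2\big(c|\zeta_n|-C(1+|\eta_n|^2)\big).
\end{equation}
In particular, $|\zeta_n|\le|\zeta_{n-1}|+C(1+|\eta_n|)$. The function $V(\zeta)=\cosh(\lambda|\zeta|)$ is convex and satisfies $\|\nabla^2V\|\le\lambda^2V$ and $V(\zeta+\zeta')\le V(\zeta)e^{\lambda|\zeta'|}$. Its gradient is $\phi\,\zeta$, where $0\le\phi\le\lambda^2V$ and $\phi|\zeta|\ge\lambda(V-1)$. Insert Eq.~\eqref{eq:inward} in $V(\bar\zeta_n)\ge V(\zeta_n)+\ip{\nabla V(\zeta_n)}{\bar\zeta_n-\zeta_n}$. On $\{n<\theta\}$ we get
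\[
(1+c\lambda\eps_i^2)V(\zeta_n)\le V(\bar\zeta_n)+c\lambda\eps_i^2+C\lambda^2\eps_i^2(1+|\eta_n|^2)e^{C\lambda(1+|\eta_n|)}V(\zeta_{n-1}).
\]
By Taylor's formula, the conditional mean of the right-hand side is at most $(1+C\lambda^2\eps_i^2)V(\zeta_{n-1})+C\eps_i^2$, with $C$ independent of small $\lambda$. For $\lambda$ small enough, $u_n=\E[V(\zeta_n)\mathbf 1_{n<\theta}]$ thus satisfies $u_n\le(1-c\eps_i^2)u_{n-1}+C\eps_i^2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lm:energy}
Consider a run of depth $q\ge i\ge1$ with $z_0^{>i}\to y\in\Omega_i$. For $T\ge1$, put $N=\lfloor T/\eps_i^2\rfloor$ and $\Lambda_T=\eps_i^2\sum_{n=1}^N(|a_n|+H_k(z_n))$. Then, with $C$ independent of $T$,
\begin{gather*}
\E\Lambda_T\le C(T+\|z_0\|_i^2),\\
\E\Big[\Lambda_T^2+\max_{n\le N}\|z_n\|_i^4+\sum_{j>i}(\eps_i/\eps_j)^4\max_{n\le N}|z_n^j-z_0^j|^4\Big]\le C_T(1+\|z_0\|_i^4).
\end{gather*}
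\end{lemma}
\begin{proof}
Choose $w^{\le i}$ with $(w^{\le i},y)\in\Omega$, and put $w=(w^{\le i},z_0^{>i})$. The functions $H_k$ are uniformly bounded on a ball of fixed radius $\varrho$ around $w$. The subgradient inequality on this ball gives
\[
\ip{a_n}{z_n-w}\ge\varrho|a_n|+H_k(z_n)-C-\delta_n .
\]
This time let $\zeta_n=\sum_{j\le q}(\eps_i/\eps_j)(z_n^j-w^j)$. The frozen blocks of $z_n-w$ vanish, so
\[
|\zeta_n|^2\le|\zeta_{n-1}+h_n\eps_i\eta_n^{\le q}|^2-2h_n\eps_i^2\ip{a_n}{z_n-w}.
\]
Summing up to any time $m$, we obtain
\[
|\zeta_m|^2+c\eps_i^2\sum_{n\le m}(|a_n|+H_k(z_n))\le|\zeta_0|^2+C\eps_i^2\sum_{n\le m}(1+|\eta_n|^2)+2\eps_i\sum_{n\le m}h_n\ip{\zeta_{n-1}}{\eta_n}.
\]
Taking expectations gives the first bound, and also $\E|\zeta_m|^2\le|\zeta_0|^2+CT$ for $m\le N$. The second bound follows by squaring and applying Doob's inequality to the last sum.
\end{proof}

\subsection{The limit at one level}\label{sec:level}

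We construct the operators $A_i$ by induction. Let $D_i$ denote the set of points of $\Omega_i$ at which $A_i$ is single-valued. It has full measure in $\Omega_i$. The induction hypothesis is a law of large numbers for the force acting on the frozen blocks.

\medskip
\noindent$(P_i)$\quad\emph{For every exact run of depth $i$ started at a fixed point $z_0$ with $y=z_0^{>i}\in D_i$, and all integers $N_k$ with $N_k\eps_i^2\to\infty$,}
\[
\frac1{N_k}\,\E\max_{N\le N_k}\Big|\sum_{n=1}^Nh_na_n^{>i}-NA_i(y)\Big|\longrightarrow0 .
\]

For $i=0$ and $A_0=\partial H$, this holds for any $N_k\ge1$, because $\partial H_k(y)\to\nabla H(y)$ for $y\in D_0$. In this subsection and the next, we fix $i\geq1$ and assume that $A_{i-1}$ satisfies Eq.~\eqref{eq:dom} and $(P_{i-1})$.

At a diffusive level, a \emph{solution at} $y\in\Omega_i$ is a random triple $(Z,K,W)$, with $W$ as in Eq.~\eqref{eq:sde} and $K$ valued in $E_{\ge i}$, such that
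\[
Z_t=Z_0+W_t-(K_t^i-K_0^i),\qquad dK\in A_{i-1}(Z,y)\,dt .
\]
At a discrete level, $t$ is an integer, $W$ is as in Eq.~\eqref{eq:chain}, and the inclusion reads $K_t-K_{t-1}\in\partial H(Z_t,y)$. In both cases $Z$ solves the level-$i$ equation. By Eq.~\eqref{eq:mono}, or by the monotonicity of $\partial H$, solutions at $y$ and $\tilde y$ with the same $W$ satisfy
\begin{equation}\label{eq:key}
\tfrac12|Z_T-\tilde Z_T|^2-\tfrac12|Z_0-\tilde Z_0|^2\le\big\langle y-\tilde y,\ (K_T-K_0)^{>i}-(\tilde K_T-\tilde K_0)^{>i}\big\rangle .
\end{equation}

Given a run, put $n(t)=\lfloor t/\eps_i^2\rfloor$ and
\[
X^k_t=(Z_t^k,Y_t^k)=(z^i_{n(t)},z^{>i}_{n(t)}),\qquad K_t^k=\eps_i^2\sum_{n\le n(t)}h_na_n^{\ge i},\qquad W_t^k=\eps_i\sum_{n\le n(t)}h_n\eta_n^i ,
\]
so that $Z^k=z_0^i+W^k-(K^k)^i$.

\begin{lemma}\label{lm:limit}
Consider a run of depth at least $i$, with $z_0^{>i}\to y\in\Omega_i$ and $\|z_0\|_i\le R$. Every subsequence has a further subsequence along which $(Z^k,K^k,W^k)$ converges in law, uniformly on compact sets of positive times, to a solution at $y$. In the limit, $Z_0$ is independent of $W$, and
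\begin{equation}\label{eq:limbounds}
\E|Z_0|^2+\E|K_0|\le C_R,\qquad\E\int_0^T|dK|\le C_RT\quad(T\ge1).
\end{equation}
If $z_0$ converges to a point $z\in\cl\Omega$, then the convergence is uniform down to $t=0$ and $Z_0=z^i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:energy}, on bounded time intervals the variation of $K^k$ is tight and $Y^k\to y$ uniformly in probability. Together with Def.~\ref{def:run}-iii), the same lemma gives $\eps_i^2\sum_{n\le n(T)}\delta_n\to0$ in mean. It also gives Eq.~\eqref{eq:limbounds} for any limit, by Fatou's lemma.

At a discrete level, the variables $(z_n,a_n,\eta_n)_{n\le T}$ are tight. In any limit the $\eta_n$ are i.i.d.\ with law $\nu$ and $a_n\in\partial H(z_n)$, which proves the lemma. Suppose now that the level is diffusive. Then $W^k\Rightarrow W$ by the martingale functional central limit theorem.

\smallskip
\emph{Step 1: comparison with a frozen run.} Fix $\xi\in D_{i-1}$ and $T\geq1$. Let $(z_n',a_n')$ be the exact run of depth $i-1$, with the same $H_k,\eps_j,h_n,\eta_n$, started at a point $(w,\xi)\in\Omega$. Define $K'^k$ from $a'$ in the same way as $K^k$ from $a$. Put
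\[
\Delta_n=\tfrac12\sum_{j<i}(\eps_i/\eps_j)^2|z_n^j-z_n'^j|^2 .
\]
The noise cancels in $z_n^j-z_n'^j$, and $\ip{a_n-a_n'}{z_n-z_n'}\ge-\delta_n$. Therefore
\[
\Delta_n-\Delta_{n-1}\le-h_n\eps_i^2\ip{(a_n-a_n')^{<i}}{(z_n-z_n')^{<i}}\le h_n\eps_i^2\big(\ip{(a_n-a_n')^{\ge i}}{z_n^{\ge i}-\xi}+\delta_n\big).
\]
Summing, we get for $0\le s\le t\le T$
\begin{equation}\label{eq:compare}
\int_{(s,t]}\ip{X^k-\xi}{dK^k-dK'^k}\ge-\Delta_{n(s)}-2\eps_i^2\sum_{n\le n(T)}\delta_n .
\end{equation}
If $i=1$, then $\Delta=0$ and $a'_n$ is bounded. If $i>1$, then $\Delta_n^{1/2}\le(\eps_i/\eps_{i-1})(|z_n|+|z'_n|)$. Apply Lemma~\ref{lm:energy} to $z$ at level $i$, and to $z'$ at level $i-1$ with horizon $T\eps_{i-1}^2/\eps_i^2$. With Eq.~\eqref{eq:coercive} and the boundedness of $\Delta_0$, this shows that $\E\int_0^T\Delta_{n(s)}^{1/2}ds\to0$. It also shows that the variation of $K'^k$ is tight.

By $(P_{i-1})$, $K'^k_t-tA_{i-1}(\xi)\to0$ uniformly on $[0,T]$, in probability. We may thus replace $dK'^k$ by $A_{i-1}(\xi)\,dt$ in Eq.~\eqref{eq:compare}, with an error that vanishes uniformly in $s,t$. For the part $(K^k)^i$ of $X^k$, this follows from an integration by parts. For $W^k$ and $Y^k$, it follows from a uniform approximation by smooth paths. Consequently,
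\[
e_k(\xi,s,T):=\sup_{s\le t\le T}\Big(\int_{(s,t]}\ip{X^k_u-\xi}{dK^k_u-A_{i-1}(\xi)\,du}\Big)_-
\]
tends to $0$ in measure for $\PP\otimes ds$. The same is true of $\dist(X_s^k,\cl\Omega_{i-1})$, because $\eps_i^2\sum_{n\le n(T)}H_k(z_n)$ is tight.

\smallskip
\emph{Step 2: uniform convergence.} The paths $K^k$ are tight in $L^1_{\rm loc}$. Fix a countable dense set $D\subset D_{i-1}$. By extraction and the Skorokhod representation, we may assume that $z_0^i\to\bar z$ and that the following holds almost surely. We have $W^k\to W$ and $Y^k\to y$ locally uniformly, and the variations of the $K^k$ are locally bounded. Almost every $s$ is \emph{good}, in the sense that
\[
K_s^k\to K_s,\qquad\dist(X^k_s,\cl\Omega_{i-1})\to0,\qquad e_k(\xi,s,T)\to0
\]
for all $\xi\in D$ and all integers $T>s$. Here $K$ has locally bounded variation. Put $Z=\bar z+W-K^i$. Then $(Z_{t-},y)\in\cl\Omega_{i-1}$ for all $t>0$.

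Let $t_k\to t>0$, let $K^*$ be a limit point of $K^k_{t_k}$, and put $Z^*=\bar z+W_t-(K^*)^i$. Consider the integral defining $e_k$ over $(s,t_k]$, where $s<t$ is good. Replace $W^k$ by $W_t$ and $Y^k$ by $y$ in it, and drop the $du$ term. The error vanishes when $k\to\infty$ and then $s\uparrow t$. A right-continuous step function $U$ satisfies $\int_{(s,t_k]}\ip{U}{dU}\ge\frac12(|U_{t_k}|^2-|U_s|^2)$. Applying this to $U=z_0^i+W_t-(K^k)^i-\xi^i$, we obtain
\[
\tfrac12|Z^*-\xi^i|^2\le\tfrac12|Z_{t-}-\xi^i|^2+\ip{y-\xi^{>i}}{(K^*-K_{t-})^{>i}} .
\]
By continuity, this holds for all $\xi\in\cl\Omega_{i-1}$. The choice $\xi=(Z_{t-},y)$ gives $Z^*=Z_{t-}$. The scalar product is then nonnegative for every $\xi^{>i}$ in $\Omega_i$, which is a neighborhood of $y$. Hence $K^*=K_{t-}$.

We have shown that $K^k_{t_k}\to K_{t-}$ whenever $t_k\to t>0$. So $K$ may be taken continuous on $(0,\infty)$, and the convergence is locally uniform there. We define $K_0$ and $Z_0$ as right limits. If $z_0\to z\in\cl\Omega$, then $\Delta_0\to0$, and the same argument applies at $t=0$, with $s=0$ and $K_{0-}=0$.

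\smallskip
\emph{Step 3: identification.} Uniform convergence and the bound on the variations allow us to pass to the limit in $e_k$. For each $\xi\in D$, the measure $\ip{(Z_t,y)-\xi}{dK_t-A_{i-1}(\xi)\,dt}$ is therefore nonnegative, and so are its absolutely continuous and singular parts. Apply Lemma~\ref{lm:ext} to the restriction $B$ of $A_{i-1}$ to $D$. Since $\bar B$ contains $A_{i-1}$, the two are equal, and we get $dK\in A_{i-1}(Z,y)\,dt$.

Finally, for $s>0$, the central limit theorem applied conditionally on $\cF_{n(s)}$ shows that $Z_s$ is independent of $W_{s+\cdot}-W_s$. We conclude by letting $s\to0$.
\end{proof}

\begin{lemma}\label{lm:ergodic}
For $y\in\Omega_i$, the level-$i$ process at $y$ has a unique invariant law $\mu_i^y$. The law of $Z_t$ converges to $\mu_i^y$, uniformly over bounded sets of initial points. At a diffusive level, $\mu_i^y$ has a density and its support is $C_y$.
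\end{lemma}
\begin{proof}
The distance between two level-$i$ processes with the same $W$ is nonincreasing. Apply Lemmas~\ref{lm:relax} and~\ref{lm:limit} to an exact run of depth $i$. This yields one process with $\sup_t\E|Z_t|^2<\infty$, and the same bound follows from any initial point. The process is Feller, so an invariant law exists.

At a diffusive level, let $z^*$ be any point of $\inte C_y$. From $z\in\inte C_y$, the path $Z_t=z+t(z^*-z)$, $t\le1$, solves Eq.~\eqref{eq:sde} for the input $W_t=t(z^*-z)+\int_0^tb_s\,ds$, where $b_s\in A^y_{i-1}(Z_s)$. At a discrete level, let $z^*$ minimize $H(\cdot,y)$. With zero input, Eq.~\eqref{eq:chain} is the proximal point method and converges to a minimizer. Small inputs then lead close to $z^*$ along the convex set of minimizers, and zero inputs keep the chain there.

Now use the continuity in the input, the support of the law of $W$, and the nonexpansiveness in the initial point. They show that, for each bounded set of initial points and each $\varepsilon>0$, there are an integer $t$ and $c>0$ such that $\PP(|Z_t-z^*|<\varepsilon)\ge c$ from every point of the set.

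Run two independent copies of the process. By the moment bound, the pair almost surely returns to some bounded set at infinitely many integer times. By the conditional Borel--Cantelli lemma, there is a time at which both copies are within $\varepsilon$ of $z^*$. From then on we give them the same input, and they stay within $2\varepsilon$ of each other. This proves uniqueness and convergence. Uniformity follows from nonexpansiveness. At a diffusive level, $z^*$ was arbitrary in $\inte C_y$, which gives the support.

For the density, let $\mathcal L$ be the generator of $W$. Apply It\^o's formula to $\varphi(Z_T)$, with $\varphi\in C_c^\infty$ and $Z$ a limit given by Lemma~\ref{lm:limit}. Divide by $T$, let $T\to\infty$ and use Eq.~\eqref{eq:limbounds}. We find a finite vector measure $J$ such that $\int\mathcal L\varphi\,d\mu_i^y=\int\ip{\nabla\varphi}{dJ}$ for all $\varphi$. Thus $(1-\mathcal L)\mu_i^y=\mu_i^y+\operatorname{div}J$. The convolution kernel of $(1-\mathcal L)^{-1}$ and its gradient are integrable, so $\mu_i^y\in L^1$.
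\end{proof}

\subsection{Averaging out a level}\label{sec:next}

\begin{lemma}\label{lm:next}
If $i<p$, there is a maximal monotone operator $A_i$ on $E_{>i}$, with $\Omega_i\subset\dom A_i\subset\cl\Omega_i$, that satisfies $(P_i)$.
\end{lemma}
\begin{proof}
Two solutions given by Lemma~\ref{lm:limit} may come from unrelated runs, but their inputs have the same law. We can thus realize them with the same $W$. Taking expectations in Eq.~\eqref{eq:key} and using Eq.~\eqref{eq:limbounds}, we get
\begin{equation}\label{eq:meanmono}
\big\langle y-\tilde y,\ \E K_T^{>i}/T-\E\tilde K_T^{>i}/T\big\rangle\ge-C/T .
\end{equation}

For each $\tilde y$ in a countable dense subset of $\Omega_i$, fix a limit $\tilde K$ of some exact run of depth $i$ frozen at $\tilde y$. By Eq.~\eqref{eq:limbounds} and a diagonal extraction, there are integers $T_l\to\infty$ such that each $\E\tilde K_{T_l}^{>i}/T_l$ converges to a vector $B(\tilde y)$. By Eq.~\eqref{eq:meanmono}, $B$ is monotone. We let $A_i$ be the operator $\bar B$ of Lemma~\ref{lm:ext}.

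Take a run as in $(P_i)$. Consider all the limits at $y$ of runs that have the same constants and satisfy $\|z_0\|_i\le R$. Let $e(R,l)$ be the supremum of $|\E K_{T_l}^{>i}/T_l-A_i(y)|$ over these limits. The vectors $\E K^{>i}_{T_l}/T_l$ are uniformly bounded. By Eq.~\eqref{eq:meanmono}, all their limit points as $l\to\infty$ belong to $\bar B(y)$, even when the solution varies with $l$. As $y\in D_i$, this set is a singleton. Hence $e(R,l)\to0$ for every $R$.

Fix $l$, and cut the run into $Q=\lceil N_k/M\rceil$ windows of length $M=n(T_l)$. Note that $Q\to\infty$. Let $S_j$ and $\bar S_j$ be the averages of $h_na_n^{>i}$ and of $h_n|a_n|$ over $jM<n\le(j+1)M$. Lemma~\ref{lm:relax} applies with $\theta=\infty$. With Lemma~\ref{lm:energy}, it gives
\[
\E e^{\lambda\|z_{jM}\|_i}\le C,\qquad\E[\bar S_j|\cF_{jM}]\le C(1+\|z_{jM}\|_i^2),\qquad\E\bar S_j^2\le C_l ,
\]
where $C$ does not depend on $l$. On $\{\|z_{jM}\|_i\le R\}$ we have, uniformly in $j$,
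\[
\big|\E[S_j|\cF_{jM}]-A_i(y)\big|\le e(R,l)+o(1).
\]
Indeed, otherwise a sequence of conditioned runs would have a limit contradicting the definition of $e(R,l)$. The means converge along such a sequence by the second bound of Lemma~\ref{lm:energy}.

Up to a factor $2$, the quantity in $(P_i)$ is at most
\[
\frac1Q\sum_{j<Q}\E\big|\E[S_j|\cF_{jM}]-A_i(y)\big|+\frac1Q\E\max_{m<Q}\Big|\sum_{j\le m}\big(S_j-\E[S_j|\cF_{jM}]\big)\Big|+\frac1Q\E\max_{j<Q}\big(\bar S_j+|A_i(y)|\big).
\]
The last two terms are $O(Q^{-1/2})$, by Doob's inequality and the bound on $\E\bar S_j^2$. The upper limit of the first term is at most $e(R,l)+Ce^{-\lambda R/2}$. It remains to let $l\to\infty$, and then $R\to\infty$.
\end{proof}

This completes the induction. Since $(P_i)$ holds for every run, $A_i$ does not depend on the choices made in its construction.

\subsection{The joint law of the blocks}

\begin{lemma}\label{lm:joint}
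Consider a run of depth at least $i\ge1$, a point $y\in\Omega_i$ and integers $n_k$ such that
\[
n_k\eps_i^2\to\infty,\qquad\|z_0\|_i=o(n_k\eps_i^2),\qquad\max_{n\le n_k}|z_n^{>i}-y|\to0\ \text{in probability}.
\]
Then $z_{n_k}^{\le i}\Rightarrow\pi_i^y:=\mu_1^{z^{>1}}(dz^1)\cdots\mu_i^y(dz^i)$, where $z^{>i}=y$. The law $\pi_i^y$ is weakly continuous in $y$.
\end{lemma}
\begin{proof}
Fix an integer $T\geq2$. By Lemma~\ref{lm:relax}, the variables $\|z_{n_k-n(T)}\|_i$ are tight as $k\to\infty$, with bounds independent of $T$. Condition at this time, apply Lemmas~\ref{lm:limit} and~\ref{lm:ergodic}, and let $T\to\infty$. We obtain $z^i_{n_k}\Rightarrow\mu_i^y$, which settles the case $i=1$.

For $i>1$ we argue by induction. Put $m_k=\lfloor\eps_{i-1}^{-1/2}\eps_i^{-3/2}\rfloor$. Since $m_k\eps_i^2\to0$, the uniform convergence in Lemma~\ref{lm:limit} shows that $z_n^{\ge i}$ varies by $o(1)$ in probability over $n_k-m_k\le n\le n_k$. By Lemma~\ref{lm:ergodic}, its limit law is carried by $\inte C_y\times\{y\}\subset\Omega_{i-1}$. Moreover,
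\[
\|z_{n_k-m_k}\|_{i-1}\le(\eps_{i-1}/\eps_i)\,\|z_{n_k-m_k}\|_i ,\qquad m_k\eps_{i-1}^2\sim(\eps_{i-1}/\eps_i)^{3/2},
\]
and $\|z_{n_k-m_k}\|_i$ is tight. After conditioning at time $n_k-m_k$, the hypotheses of the lemma thus hold at level $i-1$ (almost surely along a subsequence of any subsequence). This gives the joint convergence.

The convergence holds in particular for exact runs of depth $i$ frozen at arbitrary points $y_k\to y$. Continuity in $y$ follows by a diagonal argument.
\end{proof}

\subsection{Proof of Th.~\ref{th:law} and Th.~\ref{th:dyn}}\label{sec:end}

Write Eq.~\eqref{eq:spgd} as $x_{n+1}=x_n+\gamma_n\eta_{n+1}-\gamma_nG_n$. The vector $G_n$ is the drift whose compensation is studied in \cite{Sch}. By the optimality condition, $G_n-v_n$ is a subgradient at $x_{n+1}$ of $g$ restricted to $\cX$. Testing it at $x_n$ gives
\begin{equation}\label{eq:step}
|x_{n+1}-x_n|\le C\gamma_n(1+|\eta_{n+1}|).
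\end{equation}
By the convexity of $f$, we have $G_n\in\partial_{\beta_n}F(x_{n+1})$, where
\[
\beta_n=f(x_{n+1})-f(x_n)-\ip{v_n}{x_{n+1}-x_n}\le C\gamma_n(1+|\eta_{n+1}|).
\]

\smallskip
\emph{The algorithm defines runs.} Consider a range of indices on which $\gamma_n/\gamma\to1$ uniformly, where $\gamma\to0$. Put
\[
z_n=L_\gamma^{-1}(x_n-x^*),\qquad a_{n+1}=L_\gamma^\top G_n/\gamma,\qquad\delta_{n+1}=\beta_n/\gamma,\qquad h_{n+1}=\gamma_n/\gamma .
\]
Then Eq.~\eqref{eq:run} holds with $q=p$, with the function $H_\gamma$ and with the noise $O_\gamma^\top\eta_n$.

We check Def.~\ref{def:run}-iii). If $f$ is differentiable, then $\nabla f$ is uniformly continuous on $\cX$, and Eq.~\eqref{eq:step} gives $\E[\delta_{n+1}|\cF_n]\to0$ uniformly. Otherwise $\eps_1\to0$, by Assumption~\ref{hyp:problem}-iii) and Prop.~\ref{pr:scales}. In that case we write
\[
\sum_{n=m}^{m+N-1}\beta_n=f(x_{m+N})-f(x_m)+\sum_{n=m}^{m+N-1}\gamma_n\ip{v_n}{G_n-\eta_{n+1}} .
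\]
We have $|G_n|\le\eps_1|a_{n+1}|$ and $|x_{m+N}-x_m|\le\sum\gamma_n|G_n|+|\sum\gamma_n\eta_{n+1}|$. The conditional mean of $\sum\delta_{n+1}$ is therefore at most that of $C\eps_1\sum|a_{n+1}|+C\sqrt N$. For $N\ge\eps_1^{-2}$ we have $\sqrt N\le\eps_1N$, as required.

With constant steps and i.i.d.\ noise, start from the stationary law, for which $\|z_0\|_p\le C/\ell_p$. Lemma~\ref{lm:joint}, with $i=p$ and $n_k$ large enough, gives the last claim of Th.~\ref{th:law}.

\smallskip
\emph{A first bound for decreasing steps.} By convexity, $r$ is nondecreasing and $r(\gamma)/\gamma$ is nonincreasing. So $\kappa$ is nondecreasing and $\kappa(\gamma)/\gamma^2$ is nonincreasing. Write $\kappa_n=\kappa(\gamma_n)$. By Assumption~\ref{hyp:steps}, the ratios of consecutive terms of $(\kappa_n)$ and of $(\gamma_n^2/\kappa_n)$ are $1+o(\kappa_n)$.

The definable function $t/r(t)^2$ is monotone near $0$. Hence $\gamma t/r(t)^2\ge c\kappa(\gamma)$ for $t\ge\gamma$. Distinguishing the cases $F(x)\ge\gamma$ and $F(x)<\gamma$, we get
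\[
\gamma F(x)\ge c\kappa(\gamma)|x-x^*|^2-\gamma^2\qquad(x\in\cX).
\]
On the other hand, Eq.~\eqref{eq:step} and the bound on $\beta_n$ give $\ip{G_n}{x_{n+1}-x^*}\ge F(x_n)-C\gamma_n(1+|\eta_{n+1}|)$. Since
\[
|x_{n+1}-x^*|^2\le|x_n+\gamma_n\eta_{n+1}-x^*|^2-2\gamma_n\ip{G_n}{x_{n+1}-x^*},
\]
the numbers $u_n=\E|x_n-x^*|^2$ satisfy $u_{n+1}\le(1-c\kappa_n)u_n+C\gamma_n^2$. By induction,
\begin{equation}\label{eq:first}
u_n\le C\gamma_n^2/\kappa_n .
\end{equation}

\smallskip
\emph{Conclusion.} We have $1/\kappa_{n+1}-1/\kappa_n\to0$. If $b_n\to\infty$ slowly enough, then $N_n=\lceil b_n/\kappa_n\rceil$ is $o(n)$, and $\gamma_j/\gamma_n\to1$ uniformly over $|j-n|\le N_n$. We start the algorithm at time $n-N_n$ and rescale it with $\gamma=\gamma_n$.

We make two modifications. After time $n+N_n$, the step is kept equal to $\gamma_n$. From the first time at which the conditional law of the noise is not within $o_n$ of $\nu$, the noise is replaced by i.i.d.\ variables of law $\nu$. By Assumption~\ref{hyp:noise}, we can let $o_n\to0$ so slowly that this second change has a vanishing probability. After conditioning, we obtain a run of depth $p$.

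By Eq.~\eqref{eq:first}, its initial point satisfies $\|z_0\|_p=O(\eps_p/\sqrt{\kappa_n})$ in probability. Since $\eps_p^2/\kappa_n\ge c$, this is $o(N_n\eps_p^2)$, and $N_n\eps_p^2\to\infty$. Lemma~\ref{lm:joint} with $i=p$ gives Eq.~\eqref{eq:law}. The remaining claims of Th.~\ref{th:law} are contained in Lemmas~\ref{lm:ergodic} and~\ref{lm:next}.

For $\pi$-almost every $z$ we have $z\in\cl\Omega$ and $z^{>i}\in\Omega_i$. Condition at time $n$, and apply Lemma~\ref{lm:energy} and the last claim of Lemma~\ref{lm:limit}. In the limit, the slower blocks stay at $z^{>i}$, and block $i$ follows the level-$i$ process started at $z^i$. Under $\pi$, the law of $z^i$ given $z^{>i}$ is the invariant law of this process. This proves Th.~\ref{th:dyn}.\qed

\subsection{Proof of Th.~\ref{th:center}}
By Prop.~\ref{pr:scales}, we have $\eps_p=\gamma$ and $\cl\Omega_{p-1}=\cZ-x^*$, and $x^*+E_p$ is the affine hull of $\cZ$. As $O_\gamma\to I$, the last block of $L_\gamma^{-1}(x-x^*)$ equals $Px-x^*+o(1)$, uniformly on $\cX$. The first claim is thus Th.~\ref{th:dyn} with $i=p$. By Eq.~\eqref{eq:law}, $x_n-x^*\Rightarrow\mu_p$, and Lemma~\ref{lm:ergodic} gives the density and the support.

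Let $U$ be an open ball that meets $\cZ$. Our assumptions are preserved by conditioning on $\cF_m$. Hence, for every $m$,
\[
\PP(x_n\in U\text{ infinitely often}\mid\cF_m)\ge\mu_p(U-x^*)>0 .
\]
By L\'evy's zero-one law, this event has probability one. We conclude by letting $U$ range over a countable base.\qed

\subsection{Proof of Th.~\ref{th:gibbs}}
By Lemma~\ref{lm:joint}, we may compute $\pi$ from any run of depth $p$. Let $H_k$ be the Moreau envelope of $H$ with parameter $1/k$. It is coercive, has a Lipschitz gradient, and increases to $H$. The probability measures $\pi_k\propto e^{-2H_k/\sigma^2}dz$ converge to the Gibbs measure of $H$, by dominated convergence.

Fix $k$ and put $s_j=k^{1-j}$. Consider the exact recursion for $H_k$ started at $0$, with $h_n=1$, $\eps_j=s_j\eps$ and i.i.d.\ noise. In the variables $u^j=z^j/s_j$, and as $\eps\to0$, this is a run with a single diffusive block for the function $\tilde H(u)=H_k(\sum_js_ju^j)$. Its limit process is $dZ=-\nabla\tilde H(Z)\,dt+dW$, whose invariant law is proportional to $e^{-2\tilde H/\sigma^2}$.

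By Lemma~\ref{lm:joint} for one block, we can choose $\eps\le1/k$ and $n_k\ge k/\eps_p^2$ so that the law of $z_{n_k}$ is within $1/k$ of $\pi_k$. As $k\to\infty$, these choices define a run of depth $p$ for $H$. Therefore $\pi=\lim\pi_k$.\qed

\end{document}
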